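# Sufficient Dimension Reduction via α-Distance Covariance: Short Proofs and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Yu and Zhang (2024) state two results on dimension reduction by α-distance covariance: their estimator of the central subspace is consistent, and their projected gradient algorithm converges. We give a short proof of the convergence theorem, for both of their updates and without their quadratic growth assumption. The consistency statement cannot be proved at full strength, because it is false. With $p$ predictors and structural dimension $d$, it fails for every $0<\alpha<2$ and every $2\le d<p$, even for predictors that are uniform on a cube. In the remaining dimensions we derive it, with almost sure convergence, from one inequality and the law of large numbers.

## 1. Introduction

Consider a real response $Y$ and a predictor $X=(x_1,\dots,x_p)^T$ with covariance matrix $\Sigma$. Sufficient dimension reduction looks for a matrix $\beta$ with few columns such that
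$$Y\perp\!\!\!\perp X\mid \beta^TX .$$
If one such column space is contained in all the others, it is called the central subspace $S_{Y\mid X}$. We write $d$ for its dimension.

Sheng and Yin (2013, 2016) estimate $S_{Y\mid X}$ by maximizing the distance covariance (dCov) of $\beta^TX$ and $Y$. Zhang and Yin (2015) use a kernel criterion when $d=1$. Huang, Yu and Zhang (2024), cited below as HYZ, raise the distances to a power $\alpha$ to gain robustness. Their theory consists of a consistency statement (their Proposition 3.1) and a convergence theorem (their Theorem 3.2). This article treats both.

The existing consistency arguments factor a characteristic function, examine the case of equality, and then pass from the population to the sample. We keep the factorization, which HYZ take from Zhang and Yin (2015). For $d=1$ it gives a quantitative inequality, so no equality case or subsequence argument is needed. For $2\le d<p$ we show that the statement is false. The closest negative result we know is that of Liu and Ruan (2024), who show that maximizing a kernel dependence measure over subsets of features can discard relevant variables. In our example the true dimension is known, and the criterion still prefers a pure noise variable to a relevant one.

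The usual proof that accumulation points of a line-search method are stationary considers vanishing step sizes and applies the mean value theorem to the last rejected step (Bertsekas, 1999; Absil, Mahony and Sepulchre, 2008, Theorem 4.3.1). Other proofs use Lipschitz-type estimates (Boumal, Absil and Cartis, 2019; Ding, Li and Zhang, 2024). We use only continuity at one fixed trial step. The underlying principle of locally uniform improvement is classical (Polak, 1971), as is the capture argument for local convergence (Absil et al., 2008, Section 4.4).

Section 2 specifies the algorithm, and Section 3 proves consistency and convergence. Section 4 gives the counterexample and a modified estimator that is consistent in the missing dimensions. Section 5 concludes.

### 1.1. Generalized distance covariance

Fix $0<\alpha<2$. We use the α-dCov of Székely, Rizzo and Bakirov (2007), written as a Hilbert space norm as in Lyons (2013). For $x\in\mathbb R^q$, let $\Phi(x)$ be the function $t\mapsto e^{i\langle t,x\rangle}-1$. It lies in $L^2(\mu_q)$, where $\mu_q(dt)=c_q\|t\|^{-q-\alpha}dt$. Its squared norm is rotation invariant and homogeneous of degree $\alpha$ in $x$, so $c_q$ can be chosen to give
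$$\|\Phi(x)-\Phi(x')\|^2=2\|x-x'\|^\alpha,\qquad \langle\Phi(x),\Phi(x')\rangle=\|x\|^\alpha+\|x'\|^\alpha-\|x-x'\|^\alpha. \tag{1}$$
The second formula follows by polarization, since the symmetry $t\mapsto-t$ makes the inner product real.

For bounded $W$ and $\mathrm E\|Y\|^{\alpha/2}<\infty$, put
$$\Gamma_{W,Y}=\mathrm E[\Phi(W)\otimes\Phi(Y)]-\mathrm E\Phi(W)\otimes \mathrm E\Phi(Y),\qquad \nu(W,Y)=\|\Gamma_{W,Y}\|, \tag{2}$$
where the norm is the $L^2$ norm for the product measure. In terms of characteristic functions, $\Gamma_{W,Y}(t,s)=f_{W,Y}(t,s)-f_W(t)f_Y(s)$. This function is continuous, so $\nu(W,Y)=0$ exactly when $W\perp\!\!\!\perp Y$.

Given an i.i.d. sample $(W_k,Y_k)_{k\le n}$, let $\nu_n(W,Y)$ be the value of (2) under the empirical distribution. Let $A$ and $B$ be the doubly centered versions of the matrices $(\|W_k-W_l\|^\alpha)$ and $(\|Y_k-Y_l\|^\alpha)$. By (1), $-A$ and $-B$ are the Gram matrices of the vectors $\Phi(W_k)$ and $\Phi(Y_k)$ after their sample means are subtracted. Hence $\nu_n^2=n^{-2}\sum_{k,l}A_{kl}B_{kl}$, which is the statistic of HYZ. Also, $-B$ is positive semidefinite and its entries sum to zero.

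### 1.2. Central space estimation via α-dCov

The estimator is any
$$\hat C_n\in\arg\max_{\beta\in\mathcal B}\nu_n(\beta^TX,Y),\qquad \mathcal B=\{\beta\in\mathbb R^{p\times d}:\beta^T\Sigma\beta=I_d\}.$$
The "arg min" in Proposition 3.1 of HYZ is a misprint for the maximum in their equation (2). The criterion is unchanged when $\beta$ is replaced by $\beta Q$ with $Q$ orthogonal. We therefore measure the error relative to a basis $C$ by
$$\Delta(\beta,C)=\min_{Q^TQ=I_d}\|\beta-CQ\|_F .$$

## 2. Algorithm

Let $Z_1,\dots,Z_n$ be the whitened predictors, and fix $\eta>0$. HYZ maximize the smooth function
$$F_\eta(C)=\frac1{n^2}\sum_{k,l}\big(\|C^T(Z_k-Z_l)\|^2+\eta\big)^{\alpha/2}B_{kl}$$
over the Stiefel manifold $\mathrm{St}(d,p)=\{C\in\mathbb R^{p\times d}:C^TC=I_d\}$. The Euclidean gradient $G(C)$ is a linear combination of the matrices $(Z_k-Z_l)(Z_k-Z_l)^TC$, so $C^TG(C)$ is symmetric. The gradient on the manifold is therefore $\xi(C)=(I-CC^T)G(C)$, and $C$ is *stationary* if $\xi(C)=0$.

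The two updates of HYZ are
$$C^{(t+1)}=R(C^{(t)},\tau_t),\qquad R(C,\tau)=P_S\big(C+\tau D(C)\big),\qquad D=\xi\ \text{ or }\ D=G.$$
Here $P_S(M)$ is a nearest point of $\mathrm{St}(d,p)$. On matrices of full column rank it is the smooth map $M(M^TM)^{-1/2}$.

For $M=C+\tau D$ we have $M^TM=I+2\tau C^TD+O(\tau^2)$. Thus both updates satisfy $R(C,\tau)=C+\tau\xi(C)+O(\tau^2)$, and
$$F_\eta(R(C,\tau))-F_\eta(C)=\tau\|\xi(C)\|_F^2+o(\tau). \tag{3}$$

**Line search.** HYZ do not specify their line search. Some rule is needed, since steps that shrink too quickly can stall at a nonstationary point. We use the standard convention. Fix $\bar\tau>0$ and $\rho,\sigma\in(0,1)$. The *Armijo step* at $C$ is the largest of the trial steps $\bar\tau,\bar\tau\rho,\bar\tau\rho^2,\dots$ that satisfies
$$F_\eta(R(C,\tau))-F_\eta(C)\ge\sigma\tau\|\xi(C)\|_F^2 .$$
It exists by (3) if $\xi(C)\ne0$. If $\xi(C)=0$, then $D=CS$ with $S$ symmetric, so $R(C,\tau)=C$ for small $\tau$ and it exists again.

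We allow any $\tau_t\in[0,\bar\tau]$ that raises $F_\eta$ at least as much as the Armijo step. This covers backtracking and exact search on $[0,\bar\tau]$.

## 3. Consistency Theory

We work under the following assumption.

**(A)** The support of $X$ is compact, and $\mathrm E|Y|^{\alpha/2}<\infty$. The matrix $C\in\mathbb R^{p\times d}$ is a basis of $S_{Y\mid X}$. There is a matrix $C'$ with $[C,C']^T\Sigma[C,C']=I_p$ such that $U=C^TX$ and $V=C'^TX$ are independent.

These are the hypotheses of HYZ with a moment condition made explicit. Their definition of the population criterion already presupposes the stronger condition $\mathrm E|Y|^\alpha<\infty$. Since $V\perp\!\!\!\perp U$ and $V\perp\!\!\!\perp Y\mid U$, assumption (A) gives
$$V\perp\!\!\!\perp (U,Y). \tag{4}$$

We use Mourier's strong law of large numbers: averages of i.i.d. random elements of a separable Banach space with integrable norm converge almost surely, in norm, to their mean (Ledoux and Talagrand, 1991, Corollary 7.10).

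**Lemma 3.1.** *Under (A), $\nu(\beta^TX,Y)$ is continuous in $\beta$. Almost surely, $\nu_n(\beta^TX,Y)$ converges to it uniformly on any given compact set $K$ of matrices.*

*Proof.* By (1), $\Phi(\beta^TX)\otimes\Phi(Y)$, $\Phi(\beta^TX)$ and $\Phi(Y)$ are continuous $L^2$-valued functions of $\beta\in K$. Their supremum norms are at most a constant times $1+|Y|^{\alpha/2}$. Apply the strong law, in the separable Banach spaces of such functions, to the three means in (2). ∎

**Proposition 3.2.** *Under (A), if $d=1$ or $d=p$, then $\Delta(\hat C_n,C)\to0$ almost surely.*

*Proof.* If $d=p$, every $\beta\in\mathcal B$ equals $CQ$ for an orthogonal $Q$.

Let $d=1$, and write $\beta\in\mathcal B$ as $aC+C'b$ with $a^2+\|b\|^2=1$. By (4),
$$\Gamma_{\beta^TX,Y}(t,s)=f_V(tb)\,\Gamma_{U,Y}(at,s).$$
Using $|f_V|\le1$ and rescaling $t$, we get
$$\nu(\beta^TX,Y)\le|a|^{\alpha/2}\,\nu(U,Y), \tag{5}$$
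where both sides vanish if $a=0$. Moreover $\nu(U,Y)>0$, for otherwise (4) would give $X\perp\!\!\!\perp Y$ and $d=0$.

Let $a_n$ be the coefficient $a$ of $\hat C_n$, and let $\varepsilon_n\to0$ be the uniform error on $\mathcal B$ in Lemma 3.1. Then
$$\nu(U,Y)-\varepsilon_n\le\nu_n(C^TX,Y)\le\nu_n(\hat C_n^TX,Y)\le|a_n|^{\alpha/2}\nu(U,Y)+\varepsilon_n .$$
Hence $|a_n|\to1$, which is the claim. ∎

The sample covariance $\hat\Sigma$ may replace $\Sigma$ in the constraint, here and in Section 4. Indeed, $\beta\mapsto\hat\Sigma^{-1/2}\Sigma^{1/2}\beta$ maps $\mathcal B$ onto the new constraint set and tends to the identity almost surely. By Lemma 3.1, the reparametrized criterion has the same uniform limit on $\mathcal B$.

### 3.1. Convergence analysis

The sample is now fixed, and $C$ denotes a point of $\mathrm{St}(d,p)$. Parts (a) and (b) below are Theorem 3.2 of HYZ without its quadratic growth assumption. We add (c) because rotation invariance prevents a maximizer from being isolated when $d\ge2$.

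**Theorem 3.3.** *Let $C^{(t)}$ be generated by either update, and let $\hat C$ be a global maximizer of $F_\eta$ on $\mathrm{St}(d,p)$.*

*(a) Every accumulation point of $C^{(t)}$ is stationary.*

*(b) If $\hat C$ is the only stationary point in some neighborhood of $\hat C$, then $C^{(t)}\to\hat C$ whenever $C^{(0)}$ is close enough to $\hat C$.*

*(c) Let $D=\xi$. If the orbit $\{\hat CQ:Q^TQ=I_d\}$ has a neighborhood with no other stationary points, then $\Delta(C^{(t)},\hat C)\to0$ whenever $\Delta(C^{(0)},\hat C)$ is small enough.*

*Proof.* (a) Suppose $\xi(\bar C)\ne0$. By (3), we can fix a trial step $\tau$ for which $\bar C+\tau D(\bar C)$ has full rank and
$$F_\eta(R(C,\tau))-F_\eta(C)>\sigma\tau\|\xi(C)\|_F^2>\varepsilon$$
holds at $C=\bar C$ for some $\varepsilon>0$. By continuity, it holds on a neighborhood of $\bar C$. There the Armijo step is at least $\tau$, so each visit raises $F_\eta$ by more than $\varepsilon$. The sequence $F_\eta(C^{(t)})$ is nondecreasing and bounded, so there are only finitely many visits.

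(b), (c) Let $\mathcal O$ be $\{\hat C\}$ in (b) and the orbit in (c). We use the following property:
$$\text{for } C\in\mathcal O \text{ and } \tau\ge0,\quad C+\tau D(C)\text{ is a positive multiple of }C. \tag{6}$$
For $D=\xi$ it holds because $\xi=0$ on $\mathcal O$. For $D=G$ it is checked below.

Take a compact neighborhood $K$ of $\mathcal O$ with no other stationary points. By (6), $R$ is continuous near the compact set $\mathcal O\times[0,\bar\tau]$, and $R(C,\tau)=C$ on that set. So there is an open set $N$, with $\mathcal O\subset N\subset K$, from which no single step leaves $K$.

The compact set $K\setminus N$ contains no global maximizer, so $\ell=\sup_{K\setminus N}F_\eta<F_\eta(\hat C)$. The set $\{C\in K:F_\eta(C)>\ell\}$ is then a neighborhood of $\mathcal O$ contained in $N$. Iterates that start in it stay in it, because $F_\eta$ never decreases. By (a), all their accumulation points lie in $\mathcal O$, as required.

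It remains to check (6) for $D=G$ in (b). Since $\hat C$ is isolated, $d=1$. Thus $G(\hat C)=\lambda\hat C$, where $\lambda=\frac{d}{dr}F_\eta(r\hat C)\big|_{r=1}$. We have $\sum_{k,l} B_{kl}=0$ and $u^{\alpha/2}=\kappa\int_0^\infty(1-e^{-su})s^{-1-\alpha/2}ds$ for a constant $\kappa>0$. Therefore
$$F_\eta(r\hat C)=\frac{\kappa r^\alpha}{n^2}\int_0^\infty e^{-s\eta/r^2}\Big[\sum_{k,l}(-B_{kl})\,e^{-s|\hat C^T(Z_k-Z_l)|^2}\Big]\frac{ds}{s^{1+\alpha/2}} .$$
The bracket is nonnegative, being the trace of the product of two positive semidefinite matrices, namely $-B$ and a Gaussian kernel matrix. Hence $F_\eta(r\hat C)$ is nondecreasing in $r>0$, so $\lambda\ge0$ and (6) holds. ∎

## 4. A Multiple-Index Counterexample

The restriction on $d$ in Proposition 3.2 cannot be relaxed.

**Proposition 4.1.** *Let $0<\alpha<2$ and $2\le d<p$. Let $X$ be uniform on $[-1,1]^p$, and let $\epsilon$ be uniform on $[-1,1]$ and independent of $X$. Put*
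$$Y=\operatorname{sign}\big(m(X)+\epsilon\big),\qquad m(X)=\frac{x_1}2\Big(1+\delta\sum_{j=2}^d h(x_j)\Big),\qquad h(u)=u^2-\frac13 .$$
*For all sufficiently small $\delta>0$, assumption (A) holds with $C=\sqrt3\,[e_1,\dots,e_d]$, but $\liminf_n\Delta(\hat C_n,C)>0$ almost surely.*

*Proof.* **The assumption.** Take $\delta\le1/d$. Then $|m|<1$, so $\mathrm E[Y\mid X]=m(X)$ and $\mathrm EY=0$. Clearly $Y\perp\!\!\!\perp X\mid C^TX$.

Suppose also that $Y\perp\!\!\!\perp X\mid\gamma^TX$. Then the polynomial $m$ agrees almost everywhere on the cube with a function of $\gamma^TX$. So for every $v$ with $\gamma^Tv=0$,
$$2\,\partial_vm=v_1\Big(1+\delta\sum_{j=2}^dh(x_j)\Big)+2\delta x_1\sum_{j=2}^dv_jx_j\equiv0 .$$
This forces $v_1=\dots=v_d=0$, so the span of $\gamma$ contains that of $C$. Hence $C$ is a basis of $S_{Y\mid X}$, and (A) holds with $C'=\sqrt3\,[e_{d+1},\dots,e_p]$.

**Replacing a relevant variable by noise.** From now on, primes denote evaluation at an independent copy of $X$. For a bounded function $W$ of $X$,
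$$\Gamma_{W,Y}=\mathrm E[m\,\Phi(W)]\otimes\tfrac12\big(\Phi(1)-\Phi(-1)\big).$$
By (1) and $\mathrm Em=0$, it follows that
$$\nu^2(W,Y)=-2^{\alpha-1}\,\mathrm E\big[m\,m'\,\|W-W'\|^\alpha\big].$$

We compare $W=(x_1,\dots,x_d)$ with $\tilde W=(x_1,\dots,x_{d-1},x_{d+1})$. Write $m=m_0+m_1$, where $m_1=\frac\delta2x_1h(x_d)$ and $m_0$ depends only on $x_1,\dots,x_{d-1}$. The term $m_0m_0'$ contributes equally for $W$ and $\tilde W$. The other terms contribute nothing for $\tilde W$, because $\mathrm Eh(x_d)=0$. Therefore
$$\nu^2(\tilde W,Y)-\nu^2(W,Y)=2^{\alpha-2}J\delta+O(\delta^2),\qquad J=\mathrm E\big[x_1x_1'\,h(x_d)\,\|W-W'\|^\alpha\big]. \tag{7}$$

**The sign of $J$.** Put $a=|x_1|$, $b=|x_1'|$ and $T=\sum_{j=2}^{d-1}(x_j-x_j')^2$. Averaging over the signs of $x_1$ and $x_1'$ gives $J=\mathrm E[h(x_d)\,\psi(|x_d-x_d'|)]$, where
$$\psi(r)=\tfrac12\,\mathrm E\Big[ab\Big\{\big((a-b)^2+T+r^2\big)^{\alpha/2}-\big((a+b)^2+T+r^2\big)^{\alpha/2}\Big\}\Big].$$
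Since $u^{\alpha/2}$ is strictly concave, $\psi$ is strictly increasing on $[0,\infty)$. The function $k(u)=\mathrm E\psi(|u-x_d'|)$ is even, and its derivative $\frac12\{\psi(1+u)-\psi(1-u)\}$ is positive on $(0,1)$. So $k(u)-k(1/\sqrt3)$ has the same sign as $h(u)$ on $[-1,1]$, and
$$J=\mathrm E\big[h(x_d)\{k(x_d)-k(1/\sqrt3)\}\big]>0 .$$

**Conclusion.** Let $\beta=\sqrt3\,[e_1,\dots,e_{d-1},e_{d+1}]\in\mathcal B$. By (7), for small $\delta>0$,
$$\nu(\beta^TX,Y)>\nu(C^TX,Y). \tag{8}$$
Thus no matrix $CQ$ with $Q$ orthogonal maximizes the population criterion on the compact set $\mathcal B$. By Lemma 3.1, almost surely every accumulation point of $\hat C_n$ does maximize it. ∎

The example locates the error in HYZ. They project $\beta$ onto the central subspace to obtain $\beta_1$, and correctly show that $\nu(\beta^TX,Y)\le\nu(\beta_1^TX,Y)$. They then assert that $\nu(\beta_1^TX,Y)\le\nu(C^TX,Y)$ because $\beta_1^TX$ is a linear contraction of $C^TX$. This contradicts (8). Distances enter $\nu^2$ with weights of both signs, so shortening them can increase it. When $d=1$ a contraction is a scalar multiple, which is why (5) holds. At $\alpha=1$, the example also contradicts the corresponding population inequalities of Sheng and Yin (2016, Propositions 1 and 2).

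Consistency can be restored under (A) by a criterion that measures the independence (4) directly. The same independence underlies the permutation test of Cook and Yin (2001).

**Proposition 4.2.** *Assume (A) with $1\le d<p$. Let $(\tilde\beta_n,\tilde\gamma_n)$ minimize $\nu_n\big(\gamma^TX,(\beta^TX,Y)\big)$ over $\beta\in\mathbb R^{p\times d}$ and $\gamma\in\mathbb R^{p\times(p-d)}$ with $[\beta,\gamma]^T\Sigma[\beta,\gamma]=I_p$. Then $\Delta(\tilde\beta_n,C)\to0$ almost surely.*

*Proof.* The proof of Lemma 3.1 applies with parameter $(\beta,\gamma)$ and the same norm bound. By (4), the limiting criterion vanishes at $(C,C')$. Hence, almost surely, it vanishes at every accumulation point $(\beta,\gamma)$ of the minimizers. At such a point $\gamma^TX\perp\!\!\!\perp(\beta^TX,Y)$, so $Y\perp\!\!\!\perp X\mid\beta^TX$. The span of $\beta$ therefore contains $S_{Y\mid X}$, and the two have the same dimension. The constraint then gives $\beta=CQ$ with $Q$ orthogonal. ∎

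## 5. Discussion

The convergence theorem of HYZ holds for both updates under the standard line-search convention. Its proof needs no Lipschitz estimate, no analysis of vanishing steps and no growth condition.

Their consistency statement is valid exactly in dimensions $d=1$ and $d=p$. In the other dimensions the population criterion can have the wrong maximizer, so neither more data nor a better optimizer removes the error. Proposition 4.2 shows that their assumptions still allow consistent estimation, but with a different estimator, whose robustness and computational cost we have not studied.
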